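# An Order-Statistics Proof for Resilient Distributed Optimization with Trusted Agents

Claude

*Autonomous unpublished manuscript*

**Abstract—** The RDO-T algorithm of Zhao, He and Wang performs scalar convex optimization in the presence of any number of adversaries, provided that the trusted agents form a connected dominating set. We give a short, self-contained proof of its main guarantee. The costs are continuously differentiable and Lipschitz with nonempty compact sets of minimizers, and the stepsizes vanish but are not summable. We show that the honest agents reach consensus and approach the minimizers of weighted averages of their costs, with an explicit lower bound on every trusted weight. Both conclusions rest on a one-step inequality for a weighted mean of the sorted trusted states. No matrix products or ergodic theorems are needed. The theorem as originally printed is false in two respects: the states need not have a limit, and the weight bound cannot depend on the number of honest agents alone. We give an example of both failures and prove the statement with these two points corrected.

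## I. Introduction

A single adversary can steer an ordinary distributed gradient method to a point of its choice [4]. A common defense is to discard extreme messages, which requires a bound on the number of adversaries and a well-connected network [3], [4]. Building on the consensus protocol of Abbas *et al.* [5], Zhao, He and Wang [1] instead let a protected set of trusted agents determine which messages are acceptable. Their main result [1, Theorem 4.7] asserts consensus at a minimizer of a weighted average of the honest costs, in which sufficiently many weights are bounded below. A journal version appeared as [2]. All our comparisons and corrections refer to the conference text [1].

The analysis in [1] follows Su and Vaidya [3]. It represents the filtered iteration by stochastic matrices and finds positive columns in their backward products. It then uses the convergence of these products, a geometric rate, and a lower bound on their limits. Finally, it compares the states with an auxiliary sequence obtained by switching off the gradients. Four of its lemmas are taken from earlier work without proof. Sundaram and Gharesifard [4] also use such products, and give a second consensus proof based on the extreme states. Their guarantee is the convex hull of the local minimizers, with no lower bound on the weights.

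We work directly with the sorted states. The idea of giving them geometrically decreasing weights comes from Hendrickx and Tsitsiklis [6], who showed that such sums are monotone in continuous-time cut-balanced consensus systems. Our contribution is to use such a sum for the whole analysis of RDO-T:

1) We show that one filtering step lowers the sum by a fixed fraction of the disagreement among trusted agents. This gives consensus.
2) We observe that the gradient step acts on the sum through a permutation of its weights. This gives optimality, and the weight bound can be read off from the definition.
3) We show by example that our two corrections to the printed statement are needed.

Sections II and III describe the problem and the algorithm. Section IV contains the proof, which invokes no result from the references. Section V gives the example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

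### A. Network Model

Let $G=(V,E)$ be a connected undirected graph on $n\ge3$ agents, with neighbor sets $N_i$. The agents are partitioned into normal agents $V_n$, trusted agents $V_t$ and adversaries $V_a$. Those in $V_n\cup V_t$ are called *honest*. They follow the algorithm and know which of their neighbors are trusted. An adversary may send arbitrary values, possibly different ones to different neighbors. Put

$$n_0=|V_n\cup V_t|,\qquad n_2=|V_t|,\qquad d_M=\max_{i\in V_n\cup V_t}|N_i|,\qquad \varphi=\frac1{d_M+1}\le\frac12 .$$

*Assumption 2.1:* The subgraph induced by $V_t$ is connected, and every other agent has a neighbor in $V_t$.

### B. Costs and Optimality under Attacks

*Assumption 2.2:* Each honest agent has a convex, continuously differentiable cost $f_i:\mathbb R\to\mathbb R$, with $|f_i'|\le L$ and a nonempty compact set of minimizers. The stepsizes satisfy $\alpha_k\ge0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

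In [1] the stepsizes are also monotone and square summable. We need neither property.

As in [1], [3], let $Y(\mu,\nu)$ be the set of points that minimize some function $\sum_{i\in V_n\cup V_t}\beta_if_i$, where $\beta$ is a probability vector with at least $\nu$ entries satisfying $\beta_i\ge\mu$.

### C. Problem of Interest

Theorem 4.7 of [1] states that, for $\mu\le n_0^{-n_0}$, $\nu\le n_2$ and all honest $i,j$,

$$\lim_{k\to\infty}x_i(k)=\lim_{k\to\infty}x_j(k)\in Y(\mu,\nu).\tag{1}$$

Section V refutes this literal statement, so we make two corrections.

- Adversaries can keep the common state moving forever. We therefore interpret convergence to mean that the disagreement and the distance to $Y(\mu,\nu)$ tend to zero.
- The bound $\varphi^{n_0}$ of [1, Lemma 4.2] is replaced by $n_0^{-n_0}$ in [1, Lemma 4.5]. This is not valid in general, because $d_M$ also counts adversarial neighbors. We prove the result for all $\mu\le\varphi^{n_2}$.

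Our range always contains $\mu\le\varphi^{n_0}$. It contains the printed range whenever $(d_M+1)^{n_2}\le n_0^{n_0}$, and in particular whenever $d_M<n_0$.

## III. The Algorithm

For an honest agent $i$, let $T_i=(N_i\cap V_t)\cup\{i\}$. The initial states are arbitrary.

**Algorithm 1: RDO-T [1].** At time $k$, each honest agent $i$ does the following.

1. It sends $x_i(k)$ to its neighbors and receives their values.
2. Among these values and its own, it retains those between $\min_{j\in T_i}x_j(k)$ and $\max_{j\in T_i}x_j(k)$, inclusive.
3. It computes the mean $z_i(k)$ of the retained values and sets

$$x_i(k+1)=z_i(k)-\alpha_kf_i'(x_i(k)).\tag{2}$$

We need just one property of the filter. If $U\ge\max_{l\in T_i}x_l(k)$ and $j\in T_i$, then

$$z_i(k)\le(1-\varphi)U+\varphi x_j(k).\tag{3}$$

Indeed, $U-z_i(k)$ is the mean of at most $1/\varphi$ nonnegative numbers, one of which is $U-x_j(k)$.

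Negating all states and messages, and replacing each $f_i(t)$ by $f_i(-t)$, gives another execution under the same assumptions. We call this *reflection* and use it to turn upper bounds into lower bounds.

## IV. Performance Analysis

Assumptions 2.1 and 2.2 hold throughout this section. We first prove the one-step inequality, then identify an interval of optimal points, and finally show that the states approach it.

### A. A Weighted Mean of the Sorted States

Write $m=n_2$ and define

$$w_s=\frac{\varphi^{s-1}}{1+\varphi+\dots+\varphi^{m-1}}\quad(1\le s\le m),\qquad \delta=\varphi w_m .$$

These weights sum to one and satisfy $w_{s+1}=\varphi w_s$, so $w_1-\delta=1-\varphi$. In particular, $w_1>1/2$ and every $w_s\ge\varphi^m$.

For $x\in\mathbb R^{V_t}$ with sorted entries $x_{(1)}\ge\dots\ge x_{(m)}$, set

$$P(x)=\sum_{s=1}^m w_sx_{(s)}=\max_{\beta\in B}\langle\beta,x\rangle,\tag{4}$$

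where $B$ is the set of permutations of $(w_1,\dots,w_m)$. The two expressions agree because the inner product is largest when larger weights are paired with larger entries.

Let $x(k)$ and $z(k)$ denote the vectors of *trusted* values only, and let $D_k=x_{(1)}(k)-x_{(m)}(k)$.

*Lemma 4.1:* For every $k$, we have $P(z(k))\le P(x(k))-\delta D_k$.

*Proof:* Omit $k$ and put $x_{(m+1)}=x_{(m)}$. We claim that

$$z_{(s)}\le(1-\varphi)x_{(1)}+\varphi x_{(s+1)},\qquad 1\le s\le m.\tag{5}$$

By (3) with $U=x_{(1)}$, it suffices to find $m-s+1$ trusted agents $i$ for which some $j\in T_i$ has $x_j\le x_{(s+1)}$. For $s=m$, take the lowest trusted agent. For $s<m$, take the $m-s$ lowest, together with one further trusted agent adjacent to one of them. Such an agent exists by connectivity.

Multiplying (5) by $w_s$ and summing gives

$$P(z)\le(1-\varphi)x_{(1)}+\sum_{s=2}^m w_sx_{(s)}+\delta x_{(m)}=P(x)-\delta\,(x_{(1)}-x_{(m)}).\qquad\blacksquare$$

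### B. An Interval of Optimal Points

For $\beta\in B$, let $g_\beta=\sum_{i\in V_t}\beta_if_i$. Its derivative is continuous and nondecreasing. It is negative to the left of all the local minimizers and positive to their right. Hence the zeros of the finitely many functions $g_\beta'$ form a nonempty compact set. Let $a$ and $b$ be its smallest and largest points. Every $g_\beta'$ is then positive on $(b,\infty)$.

*Lemma 4.2:* If $\mu\le\varphi^{n_2}$ and $\nu\le n_2$, then $[a,b]\subseteq Y(\mu,\nu)$.

*Proof:* We interpolate derivatives, as in [1, Lemma 4.6]. Choose $\beta,\gamma\in B$ with $g_\beta'(a)=g_\gamma'(b)=0$. For $t\in[a,b]$ we have $g_\beta'(t)\ge0\ge g_\gamma'(t)$. Some convex combination of $g_\beta$ and $g_\gamma$ therefore has derivative zero at $t$, and so is minimized there. Its $n_2$ trusted weights are all at least $\varphi^{n_2}$. ∎

### C. Consensus and Optimality of RDO-T

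*Theorem 4.3:* Let Assumptions 2.1 and 2.2 hold, and let $\mu\le\varphi^{n_2}$ and $\nu\le n_2$. For any number and behavior of adversaries, and all honest $i,j$,

$$x_i(k)-x_j(k)\to0,\qquad \operatorname{dist}\big(x_i(k),Y(\mu,\nu)\big)\to0 .$$

If some honest state has a limit, then (1) holds.

*Proof:* Write $P_k=P(x(k))$, and choose $\beta(k)\in B$ attaining the maximum in (4) at $x(k+1)$. Since $\langle\beta(k),z(k)\rangle\le P(z(k))$, equation (2) and Lemma 4.1 give

$$P_{k+1}\le P_k-\delta D_k-\alpha_k\sum_{i\in V_t}\beta_i(k)f_i'(x_i(k)).\tag{6}$$

We will twice use the following elementary fact. If $u_k\ge0$ and $u_{k+1}\le\rho u_k+o(1)$ with $0\le\rho<1$, then $u_k\to0$.

*Trusted agents.* Let $W_k=P(x(k))+P(-x(k))$. Applying the bounds $w_1x_{(1)}+(1-w_1)x_{(m)}\le P(x)\le x_{(1)}$ to $x(k)$ and $-x(k)$ yields

$$(2w_1-1)D_k\le W_k\le D_k .$$

Adding (6) to its reflection now gives $W_{k+1}\le(1-2\delta)W_k+2L\alpha_k$. Thus $W_k\to0$, and $D_k\to0$ because $w_1>1/2$.

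*Normal agents.* Given $i\in V_n$, choose a trusted neighbor $j$ and let $e_k=|x_i(k)-x_j(k)|$. Inequality (3) with $U=x_j(k)+e_k+D_k$, together with its reflection, gives $|z_i(k)-x_j(k)|\le(1-\varphi)(e_k+D_k)$. Also $|z_j(k)-x_j(k)|\le D_k$. Therefore

$$e_{k+1}\le(1-\varphi)e_k+2D_k+2L\alpha_k,$$

and $e_k\to0$. Since $P_k$ is a weighted mean of the trusted states, $x_i(k)-P_k\to0$ for every honest $i$.

*Optimality.* We finish with a scalar drift argument of the usual kind (compare [4]). Fix $\varepsilon>0$ and let $\eta=\min_{\beta\in B}g_\beta'(b+\varepsilon)>0$. Choose $K$ such that $D_k\le\varepsilon$ and $L\alpha_k\le\varepsilon$ for all $k\ge K$. For such $k$ there are two cases.

- If $P_k\ge b+2\varepsilon$, every trusted state is at least $b+\varepsilon$. As each $f_i'$ is nondecreasing, (6) gives $P_{k+1}\le P_k-\eta\alpha_k$.
- If $P_k<b+2\varepsilon$, then (6) gives $P_{k+1}<b+3\varepsilon$.

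Because $\sum_k\alpha_k=\infty$, the second case occurs at some $k\ge K$. After that, neither case can take the sequence above $b+3\varepsilon$. Hence $\limsup P_k\le b$, and by reflection the trusted states have lower limits at least $a$.

By consensus, every honest state approaches the closed interval $[a,b]$. If one of them converges, they all converge to the same point of $[a,b]$. Lemma 4.2 completes the proof. ∎

*Remark 4.4:* The exponent $n_2$ can be lowered to the diameter $d$ of the trusted subgraph by changing $B$. This refinement is not needed above.

Let $A_r(j)$ be the ball of radius $r$ about $j$ in that subgraph. Let $\widetilde B$ be the compact set of probability vectors on $V_t$ that give mass at least $\varphi^{d-r}$ to $A_r(j)$, for all $j\in V_t$ and $0\le r\le d$. Their entries are at least $\varphi^d$. The uniform vector belongs to $\widetilde B$, since $|A_r(j)|\ge\varphi|A_{r+1}(j)|$.

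Every value retained by a trusted agent is a convex combination of trusted states. Thus $z(k)=Mx(k)$ for a row-stochastic matrix $M=M(k)$ with $M_{il}\ge\varphi$ for $l\in T_i$. The mass of $\beta M$ on $A_r(j)$ is at least $\varphi$ times the mass of $\beta$ on $A_{r+1}(j)$, so $\widetilde BM\subseteq\widetilde B$. Consequently, $\max_{\beta\in\widetilde B}\langle\beta,x(k)\rangle$ satisfies (6) with $\delta=0$ and $\beta(k)\in\widetilde B$. Consensus is already proved. Section IV-B and the optimality step now apply to $\widetilde B$, with compactness in place of finiteness, and give the theorem for $\mu\le\varphi^d$.

## V. A Counterexample to the Printed Statement

Take two adjacent trusted agents $1,2$, no normal agents, and $n_a\ge1$ adversaries, each adjacent to both trusted agents. Then $n_0=n_2=2$ and $\varphi=1/(n_a+2)\le1/3$. Let

$$f_i'(t)=\max\{-1,\min\{1,t-q_i\}\},\qquad q_1=0,\quad q_2=1,\qquad \alpha_k=\frac{\varphi}{k+1},$$

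and take any initial states in $[0,1]$. All the hypotheses of [1] hold.

At each step, let the adversaries either all broadcast $x_1(k)$ or all broadcast $x_2(k)$. Every message is retained, so both trusted agents compute the same mean

$$y_k=(1-\theta)x_1(k)+\theta x_2(k),$$

where $\theta=\varphi$ in the first case and $\theta=1-\varphi$ in the second. For states in $[0,1]$, the update is

$$x_i(k+1)=y_k-\alpha_k(x_i(k)-q_i).$$

Since $\alpha_k\le\varphi$, this is a convex combination of $x_1(k)$, $x_2(k)$ and $q_i$. The states therefore remain in $[0,1]$. While $\theta$ is held fixed,

$$y_{k+1}-\theta=(1-\alpha_k)(y_k-\theta),\qquad |x_i(k+1)-y_k|\le\alpha_k .$$

So if $\theta$ is fixed from any time onward, both states converge to $\theta$.

*1) The printed weight bound fails.* On $[0,1]$, the derivative of $\beta_1f_1+\beta_2f_2$ is $t-\beta_2$. Hence $Y(\mu,2)=[\mu,1-\mu]$ for $0<\mu\le1/2$. With $n_a=3$ and $\theta=\varphi$ throughout, the states converge to

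$$\tfrac15\notin\left[\tfrac14,\tfrac34\right]=Y(n_0^{-n_0},n_2).$$

For general $n_a$, the limit lies in $Y(\mu,2)$ only if $\mu\le\varphi$. Thus no positive threshold depending only on $n_0$ is valid, and Remark 4.4 is sharp for these networks.

*2) The limit need not exist.* Let the adversaries hold $\theta=\varphi$ until $x_1<2/5$, then hold $\theta=1-\varphi$ until $x_1>3/5$, and repeat. Every phase ends in finite time, so $x_1(k)$ has no limit, even with a single adversary. This switching mechanism is known for gradient methods with row-stochastic weights [4, Section III-A], [7]. The example shows that the RDO-T filter does not prevent it.

## VI. Conclusion

We proved the corrected consensus and optimality theorem for RDO-T under the original hypotheses, without requiring monotone or square-summable stepsizes. Connectivity of the trusted agents enters through the rank inequality (5). Summing it with geometric weights gives (6), which replaces the transition matrices, their limits and the auxiliary trajectory of the earlier analysis.
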